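# Finite-size noise of integrate-and-fire networks under arbitrarily strong instantaneous global inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-size theory of Vinci, Benzi and Mattia drives a spiking network with a noise calibrated on isolated neurons, and hence independent of the synaptic efficacy $J$. We determine, up to logarithmic factors, how far its linear-response prediction extends for $N$ noisy leaky integrate-and-fire neurons with instantaneous all-to-all inhibition. The inhibition is balanced by a constant drive, and the network is followed for a bounded time from the stationary state of uncoupled cells. We prove that the theory gives the exact Gaussian limit of smoothed spike counts for every sequence $J\ge0$, however large. This holds on all windows from one membrane time constant down to $(\log N)^B/N$, for a constant $B$. For $J\propto N^{-1/2}$, shrinking windows in this range show the Gaussian fluctuations of a random-matrix $\beta$-ensemble, with an explicit $\beta$. The range cannot be extended to the scale $1/N$. There the Gaussian law fails for every $J$, and for $J\sqrt N\ge(\log N)^B$ a spectral line exceeds the predicted power by a factor at least of order $N$.

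---

***Fluctuations of strongly interacting systems. —*** Mean-field theories replace the elements of a large system by independent copies, and its finite size by a weak noise. There is no obvious reason for this picture to survive interactions strong enough to order the system microscopically.

Spiking networks pose the question concretely. Building on [2,3], Vinci, Benzi and Mattia [1] add to the Fokker-Planck equation a noise whose spectrum is fixed by isolated neurons, and they stress that it does not depend on $J$. Their argument rests on small $J$ and a locally Poisson pooled spike train. The usual mean-field scaling is $J\sim1/N$, but balanced networks have $J\sim N^{-1/2}$ [4], and tightly balanced ones have stronger synapses still [5].

In this Letter we prove that, for instantaneous global inhibition, the linear-response prediction built on that noise is asymptotically exact in all these scalings at once. We also locate the time scale at which it breaks down.

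***Network model and linear-response theory. —*** The unit of time is the membrane time constant. Voltages are scaled so that the threshold is $0$ and the external noise has $\sigma^2=2$. Fix $\mu\in\mathbb R$ and a reset potential $-\Delta<0$. There is no refractory period. An isolated neuron has generator $L=\partial_y^2+(\mu-y)\partial_y$, firing rate $\nu_0$ and stationary density $\phi_0$. This density satisfies $\phi_0(y)\le C|y|$, and $\phi_0(y)\sim\nu_0|y|$ at threshold.

With $R=N\nu_0$, the network is
$$dV_i=(\mu+JR-V_i)\,dt+\sqrt2\,dW_i-J\,d\mathcal N(t).\tag{1}$$
The $W_i$ are independent Brownian motions, and $\mathcal N(t)$ counts the pooled spike times $t_1<t_2<\cdots$. A neuron reaching $0$ is reset, and then all potentials, its own included, are lowered by $J\ge0$. As in [1], the drive $JR$ keeps the working point fixed when $J$ varies. The $V_i(0)$ are independent with density $\phi_0$.

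Let $u_s(y)$ be the Laplace transform of the time an isolated neuron takes to reach $0$ from $y$, and put $\rho(s)=u_s(-\Delta)$. The noise of [1] is chosen so that the rate of an uncoupled population fluctuates as a stationary Gaussian process $\xi$ with the renewal spectrum
$$P_\xi(\omega)=\frac{\nu_0}{N}\,\frac{1-|\rho(i\omega)|^2}{|1-\rho(i\omega)|^2}.$$
Put $g=NJ$. Linear response predicts that the rate fluctuation $\tilde\nu$ of the network obeys
$$\tilde\nu+g\,\chi*\tilde\nu=\xi\quad(t\ge0),\qquad 
\chi(s)=\frac{\nu_0}{1+s}\,\frac{u_s'(0)-u_s'(-\Delta)}{1-\rho(s)},\tag{2}$$
where $\chi(s)$ is the Laplace transform of the known response kernel [2,6]. The associated spectrum,
$$P_\nu(\omega)=P_\xi(\omega)/|1+g\chi(i\omega)|^2,\tag{3}$$
is the form that Eq. (13) of [1] takes for this network. The recurrent input is common to all cells, so it enters only the fluctuating mean and adds nothing to $\sigma^2$.

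***How far does the theory reach? —*** Let $G\ne0$ be smooth, real and supported in $[-1,0]$. The window of length $\ell$ ending at a given time $t_0$ is $G_\ell(t)=G((t-t_0)/\ell)$. With $\theta=\log(1+1/R)$, define the centered count and its predicted variance,
$$S=\sum_{k\ge1}G_\ell(t_k)-\sum_{k\ge0}G_\ell(k\theta),\qquad 
\mathcal V=\operatorname{Var}\Big[N\!\int G_\ell\,\tilde\nu\,dt\Big].$$
We write $\lambda=\log N$ and $\hat G(\omega)=\int G(t)e^{-i\omega t}dt$.

**Theorem 1.** *Fix $T\ge2$. There is $B=B(\mu,\Delta,T)$ such that, for every such $G$ and all sequences*
$$J\ge0,\qquad t_0\in[1,T],\qquad \lambda^B/N\le\ell\le1,$$
*the variable $S/\sqrt{\mathcal V}$ converges in law to a standard Gaussian as $N\to\infty$. Moreover $\mathcal V\asymp N\ell/(1+g\sqrt\ell)^2$, and if $\ell\to0$ then*
$$\mathcal V\sim\frac{R\ell}{2\pi}\int\frac{|\hat G(\omega)|^2\,d\omega}{\big|1+\nu_0g\sqrt\ell/\sqrt{i\omega}\,\big|^2}.\tag{4}$$

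For $g^2\ell\to0$, Eq. (4) is the Poisson variance $R\ell\int G^2$. For $g^2\ell\to\infty$ it becomes
$$\mathcal V\sim\frac1{2\pi^2\beta}\int|\omega|\,|\hat G(\omega)|^2d\omega,\qquad \beta=\frac{2NJ^2\nu_0}{\pi\sigma^2}.\tag{5}$$
This is the mesoscopic variance of eigenvalue statistics of a $\beta$-ensemble [7,8]. When $J\sqrt N$ has a finite positive limit, Eq. (5) applies to every admissible $\ell\to0$. A window holding as many as $N^{0.99}$ spikes then has a smoothed count with Gaussian fluctuations of order one.

The range of windows is optimal up to the logarithm.

**Theorem 2.** *(a) For every sequence $J\ge0$, there are windows with $t_0\in[1,2]$ and $\ell=1/(4R)$ for which $S$ has an atom of mass at least $3/4-o(1)$.*

*(b) If $J\sqrt N\ge\lambda^B$, then at $\omega=2\pi/\theta\sim2\pi N\nu_0$ the periodogram*
$$\frac1T\Big|\frac1N\sum_{t_k\le T}e^{-i\omega t_k}\Big|^2$$
*tends to $\nu_0^2T$ in probability, whereas Eq. (3) gives $O(1/N)$.*

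The proof treats inhibition as a displacement of the threshold. We first show that the noise is that of isolated neurons as long as the displacement is small at spike times. We then show that it stays small for every $J$, and finally solve the feedback loop.

***A moving threshold. —*** Put
$$D(t)=\mathcal N(t)-Rt,\qquad b(t)=J\int_0^te^{u-t}\,dD(u),\qquad x_i=V_i+b.$$
Between its own spikes, $x_i$ diffuses with generator $L$. It fires on meeting $b$, at the position $b_k=b(t_k^-)$, and restarts from $b_k-\Delta$. The threshold $b$ jumps up by $J$ at spikes and is nonincreasing between them. Itô's formula reads
$$\sum_{t_k\le t}[\varphi(b_k,t_k)-\varphi(b_k-\Delta,t_k)]
=\sum_i\Big[\varphi(x_i(0),0)-\varphi(x_i(t),t)+\int_0^t(\partial_t+L)\varphi\Big]+M_t,\tag{6}$$
where $M$ is a continuous local martingale with $\langle M\rangle_t=2\sum_i\int_0^t(\partial_y\varphi)^2$. With a single term and $b=0$, it also applies to an isolated neuron.

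Constants $c,C$ may depend on $\mu,\Delta,T,G$, but never on $N,J,\ell,t_0$ or the level $\delta$ below. We write *w.o.p.* for probability $1-O(N^{-n})$ for every $n$, uniformly in these parameters. We use Bernstein's inequality and the exponential martingale bound
$$\Pr[\sup|M|\ge\lambda\sqrt q,\ \langle M\rangle\le q]\le2e^{-\lambda^2/2}.$$
Gaussian tails also give the following w.o.p.

**(M)** Let $N^{-3}\le\tau\le N^{-1/2}$. On any subinterval of $[0,T]$ of length at most $\tau$ in which $x_i$ does not fire and visits $[-\Delta-1,1]$, it moves by at most $\lambda\sqrt\tau$.

For $\lambda^3N^{-1/2}\le\delta\le N^{-1/3}$, let $\varsigma_\delta$ be the first time that $b$ reaches $-\delta$ or some $x_i$ reaches $\delta$, capped at $T$. Up to that time, $|b_k|\le\delta$ and $-\delta\le b\le\delta+J$. "The grid" means $N^{-3}\mathbb Z$.

**Lemma 1.** *W.o.p., for all $t'\le t\le\varsigma_\delta$ and $x\ge0$,*
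$$\mathcal N(t)\le CN,\qquad \#\{i:x_i(t)>-x\}\le CN(x+\delta)^2,$$
$$\mathcal N(t)-\mathcal N(t')\le C\lambda^2N(t-t'+\delta^2).$$

*Proof.* For the first bound, use (6) with a smooth function equal to $0$ below $-2\Delta/3$ and to $1$ above $-\Delta/3$.

For the second, consider the diffusion killed at $2\delta$, started from $\phi_0$ or from a point within $\delta$ of $-\Delta$. Up to time $T$, its density at $-\Delta/2$ is at most the unkilled density, which is bounded. Compare it with the stationary solution $e^{-(y-\mu)^2/2}\int_y^{2\delta}e^{(u-\mu)^2/2}du$. The maximum principle bounds it by $C(2\delta-y)$ on $[-\Delta/2,2\delta]$.

Take $x\le\Delta/2$, and let $q(y,r)$ be the probability that this diffusion, started at $y$, is alive and above $-x$ at time $r$. Both $\int q\phi_0$ and the values of $q$ at reset points are at most $\varepsilon=C(x+\delta)^2$. Hence
$$e^{-\varepsilon\mathcal N(u)}\prod_i\big[1+q(x_i(u),t-u)\big],$$
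stopped at $\varsigma_\delta$, is a supermartingale in $u$ with mean at most $e^{\varepsilon N}$. At $u=t$ the product is at least $2^{\#\{i:x_i(t)>-x\}}$. Since $N\delta^2\ge\lambda^6$, Markov's inequality proves the bound for $t$ and $x$ on the grid. Then (M) extends it to all $t$ and $x\le\Delta/4$. Larger $x$ are trivial.

Finally, by (M), the spikes in an interval of length $\delta^2$ come from distinct neurons that start it above $-2\lambda\delta$. This gives the third bound. ∎

***Why is the noise independent of the coupling? —*** We insert into (6) a solution of the backward equation of an isolated neuron. Let $\Sigma=\{s:|\arg(s-\Lambda)|\le3\pi/4\}$, with $\Lambda$ a large constant. On $\Sigma$ the function $u_s$ is analytic in $s$, and
$$u_s'(y)/u_s(y)=\sqrt s+O(1)\qquad(-\Delta-1\le y\le0).\tag{7}$$

To check this classical estimate, note that $w=e^{-(y-\mu)^2/4}u_s$ solves $w''=(s+U)w$, with $U=(y-\mu)^2/4-1/2$. Let $\mathcal H=-\partial_y^2+U$ on $(-\infty,y_0)$ with a Dirichlet condition. It is self-adjoint and bounded below by $-1/2$, so $\|(\mathcal H+s)^{-1}\|\le C/|s|$ on $\Sigma$. With $e_s=e^{\sqrt s(y-y_0)}$, the square-integrable solution normalized by $w(y_0)=1$ is $w=e_s-(\mathcal H+s)^{-1}Ue_s$. Green's formula gives $w'(y_0)=\sqrt s+\int Uwe_s=\sqrt s+O(1)$, which proves (7).

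It follows that $|\partial_y^nu_s|\le C|s|^{n/2}e^{-c\sqrt{|s|}|y|}$ for these $y$ and $n\le2$. It also follows that, on $\Sigma$,
$$|\rho|\le\tfrac12,\qquad \chi=\nu_0s^{-1/2}\big(1+O(|s|^{-1/2})\big),\qquad \operatorname{Re}\chi>0.\tag{8}$$

Let $\kappa\in\{0,g\}$, $\delta^2\le\ell\le1$ and $0<t_0\le T$. Put $\Gamma=1/(1+\kappa\sqrt\ell)$, and define for $y\le0$
$$\varphi(y,t)=\frac1{2\pi i}\int_{\Lambda+i\mathbb R}\frac{u_s(y)\,\tilde G(s,t)\,ds}{(1-\rho(s))(1+\kappa\chi(s))},\qquad 
\tilde G(s,t)=\int e^{s(u-t)}G_\ell(u)\,du.\tag{9}$$
Then $(\partial_t+L)\varphi=0$. Moving the contour to the right shows that $\varphi=0$ for $t\ge t_0$. For $0\le t\le t_0$, write $r=\ell+t_0-t$. We claim that
$$|\partial_t^j\partial_y^n\varphi|\le C\,\Gamma\ell\,(r+y^2\wedge1)^{-1-j-n/2}\qquad(j\le1,\ n\le2).\tag{10}$$

Indeed, (8) gives $|1+\kappa\chi|^{-1}\le C\Gamma(1+\sqrt{\ell|s|})$. For every $m$, integration by parts gives
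$$|\tilde G|\le C_m\ell(1+\ell|s|)^{-m}\max_{t_0-\ell\le u\le t_0}e^{(u-t)\operatorname{Re}s}.$$
If $r\le3\ell$, integrate these bounds on the vertical line. Otherwise move the contour to $\partial\Sigma$, where the maximum is at most $Ce^{-c|s|r}$. This proves (10) for $y\ge-\Delta-1$.

For smaller $y$, keep the vertical line and use $|\partial_y^nu_s(y)|\le|\partial_y^nu_s(-\Delta-1)|$. This holds because $u_s(y)\propto\int_0^\infty p^{s-1}e^{p(y-\mu)-p^2/2}dp$, so $\partial_y^nu_s\propto u_{s+n}$, whose modulus increases with $y$ by the strong Markov property.

Extend $\varphi$ to $y>0$ by its second-order Taylor polynomial in $y$. For $0<y\le\delta$, Eq. (10) persists and $|(\partial_t+L)\varphi|\le C\Gamma\ell r^{-2}$. Define
$$f=\varphi(0,\cdot)-\varphi(-\Delta,\cdot),\qquad h=\partial_y\varphi(0,\cdot)-\partial_y\varphi(-\Delta,\cdot),\qquad H(t)=\int_t^\infty e^{t-u}h(u)\,du.$$
By (2) and (9),
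$$H-H'=h,\qquad \nu_0H(t)=\int_t^\infty\chi(u-t)f(u)\,du,\qquad f+\kappa\nu_0H=G_\ell,\tag{11}$$
where $\chi$ now denotes the kernel in time. Let $Z_0$ be $\sum_i\varphi(x_i(0),0)$ minus its mean, and put $Z=Z_0+M_{t_0}$. Time integrals without limits run over $[0,t_0]$.

**Lemma 2.** *W.o.p., if $t_0\le\varsigma_\delta$, then $|Z|\le C\Gamma\lambda\sqrt{N\ell}$ and*
$$\int f\,dD+\sum_kb_kh(t_k)=Z+O(\Gamma\lambda^2N\delta^2).\tag{12}$$

*Proof.* For $p>1$, Lemma 1 and dyadic summation give
$$\sum_i(r+x_i^2\wedge1)^{-p}\le CNr^{1-p},\qquad \sum_{t_k\le t_0}(\ell+t_0-t_k)^{-p}\le C\lambda^2N\ell^{1-p}.\tag{13}$$
Expand the left side of (6) to first order in $b_k$. By (10) and (13), the remainders total $O(\Gamma\lambda^2N\delta^2)$. The term $(\partial_t+L)\varphi$ involves only the $O(N\delta^2)$ neurons above $0$, and totals $O(\Gamma N\delta^2)$. The expectation of (6) for an isolated neuron gives $\mathrm E\varphi(x_i(0),0)=\nu_0\int f$. Together these prove (12).

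By (13), $\langle M\rangle_{t_0}\le C\Gamma^2N\ell$. The summands of $Z_0$ are bounded by $C\Gamma$, and have variance at most $C\Gamma^2\ell$ because $\phi_0\le C|y|$. The two concentration inequalities now bound $Z$. ∎

**Lemma 3.** *W.o.p., for all $t'\le t\le\varsigma_\delta$,*
$$|D(t)-D(t')|\le C\lambda^2N\delta\,(\sqrt{t-t'}+\delta).$$

*Proof.* With $\kappa=0$, Lemma 2 and (13) give $|\int G_\ell\,dD|\le C\lambda^2N\delta\sqrt\ell$. This holds simultaneously for dyadic $\ell$ and grid values of $t_0$. It extends to all $t_0\le\varsigma_\delta$, since rounding $t_0$ down changes the integral by $O(N^{-2}/\ell)$.

Take a smooth probability density $\varrho$ supported in $[0,1]$. Set $D=0$ at negative times and $D_\ell(t)=\int_0^1D(t-\ell u)\varrho(u)\,du$. Both $D_\ell-D_{\ell/2}$ and $\ell D_\ell'$ have the form $\int G_\ell\,dD$, for two fixed choices of $G$. For $\ell\asymp\delta^2$, Lemma 1 gives $|D-D_\ell|\le C\lambda^2N\delta^2$. Summing over dyadic scales yields $|D-D_\ell|\le C\lambda^2N\delta\sqrt\ell$. Now choose $\ell\asymp t-t'+\delta^2$ and use the bound on $D_\ell'$. ∎

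***Confinement of the threshold. —*** The sign of the coupling enters here. When $b$ is at a record high, the network has fired at least its due number of spikes, with weight $e^u$, over every interval ending at that time. At a record low the reverse holds.

**Lemma 4.** *There is $A=A(\mu,\Delta,T)$ such that, for $\delta=\lambda^AN^{-1/2}$ and every $J\ge0$, $\varsigma_\delta=T$ w.o.p.*

*Proof.* The case $J=0$ is trivial, so let $J>0$.

*Step 1: test functions.* Let $p_r(y,x)$ be the transition density of the diffusion without threshold. It is Gaussian, with mean $ye^{-r}+\mu(1-e^{-r})$ and variance $v^2=1-e^{-2r}$. For $|a|\le z\le N^{-1/3}$ and $\gamma=\pm(2|\mu|+3)$, put
$$\psi(y,r)=\int_{a-z}^\infty p_r(y,x)\,dx-e^{\gamma z}\int_{a+z}^\infty p_r(y,x)\,dx,\qquad 
\Psi(y,r)=\psi(y,r)-\psi(y-\Delta,r).$$
Then $\partial_r\psi=L\psi$. For $0<r\le T+1$, the Gaussian bounds on $p_r$ and $\partial_xp_r$ give
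$$|\psi|+\sqrt r\,|\partial_y\psi|\le\frac{Cz}{z+\sqrt r+|y|\wedge1}.\tag{14}$$
For $|y+\Delta|\le\Delta/2$, the function $\psi$ and its first derivatives are $O(ze^{-c/r})$. For bounded $y$ and $r\ge r_0>0$ they are $O(z)$, with a constant depending on $r_0$.

The following hold for any small enough constant $r_0$, for $r\le r_0$, $|y|\le N^{-1/3}$ and large $N$.

- **(P1)** If $\gamma<0$, then $\Psi$ is nondecreasing in $y$ for $y\le a$.
- **(P2)** If $\gamma>0$, $a=0$ and $y\ge-2z$, then $\Psi(y,r)-\Psi(0,r)\le C_0z^2/\sqrt{r+z^2}$, with $C_0$ independent of $r_0$.
- **(P3)** If $|y-a|\le z$, then $K(r)=e^r\Psi(y,r)$ is positive. Also $K'\le0$ for $r\ge z^2$, and $K'\le C/\sqrt r$ for $r\le z^2$.

For (P1) and (P2), use the exact formula
$$\partial_y\psi=e^{-r}p_r(y,a-z)\Big\{1-\exp\Big[z\Big(\gamma+\frac{2(\mu-a)}{1+e^{-r}}+\frac{2(y-a)e^{-r}}{v^2}\Big)\Big]\Big\}.$$
The braces are at least $z/2$ if $\gamma<0$ and $y\le a$. They are at most $-z$ if $\gamma>0$ and $y\ge a$. In both cases $|\partial_y\psi|\ge czr^{-1/2}e^{-CN^{-2/3}/r}$, which dominates the reset term $O(ze^{-c/r})$. In the remaining range $-2z\le y\le0$ of (P2), the braces are at least $-Cz$. There it suffices to note that $\int_{-2z}^0p_r(y,-z)\,dy\le C\min(1,z/\sqrt r)$.

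For (P3), let $\Phi$ be the normal distribution function and write
$$\psi=\Phi(\zeta+\alpha/v)-e^{\gamma z}\Phi(\zeta-\alpha'/v).$$
Here $\alpha=y-a+z$ and $\alpha'=a+z-y$ are nonnegative with sum $2z$. The function $\zeta=(\mu-y)(1-\sqrt{1-v^2})/v$ is smooth near $v=0$. Thus $\psi\ge c\min(1,z/v)-Cz$ and $\partial_v\psi\le C$. For $r\ge z^2$, moreover, $\partial_v\psi\le-cz/v^2+Cz/v$. Together with (14), the reset bound and $dv/dr\asymp1/v$, these give (P3).

*Step 2: induction in time.* Suppose that $\varsigma_\delta\ge T_1$ w.o.p. for $\delta=\lambda^{A_1}N^{-1/2}$, with $A_1\ge3$. This is trivial for $T_1=0$. Put
$$\delta_-=\lambda^4\delta,\qquad\delta_+=\lambda^8\delta,\qquad\tau=(\delta_+/4\lambda)^2.$$
We show that $\varsigma_{\delta_+}\ge\min(T,T_1+r_0/2)$ w.o.p. The lemma then follows with $A=3+8\lceil2T/r_0\rceil$.

Let $t$ be the first time at which one of the following occurs:

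- (i) $b$ reaches $-\delta_-$;
- (ii) a spike has $b_k\ge\delta_+/2$;
- (iii) some $x_i$ reaches $\delta_+$.

Assume $t\le\min(T,T_1+r_0/2)$. We derive a contradiction on an event that holds w.o.p. Lemmas 1 and 3 apply with $\delta_+$ up to $t$, and with $\delta$ up to $T_1$.

Case (iii) cannot come first. By (M), it forces $b\ge x_i\ge3\delta_+/4$ on $[t-\tau,t)$, so that interval contains no spike. Then $b(t-\tau)\ge\delta_++JR\tau$. This contradicts the bound $b<\delta_+/2+J$, which holds before (ii).

In case (i), $b(t)$ is a negative record low. In case (ii), it is a positive record high. Therefore, for every $u\le t$,
$$Q(u):=\int_{(u,t]}e^{u'}dD(u')=\frac{e^tb(t)-e^ub(u)}{J}$$
is $\le0$ in case (i) and $\ge0$ in case (ii).

*Step 3: two estimates.* Choose a grid point $t_*\in[t+N^{-3},t+2N^{-3}]$, and put $r_k=t_*-t_k$. Let $z\le2\delta_+$. For $|y-a|\le z$ we have
$$\pm\int_0^t\Psi(y,t_*-u)\,dD(u)\ge-C\lambda^2N\delta z,\tag{15}$$
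with the upper sign in case (ii) and the lower sign in case (i).

To see this, split the integral at $u_0=\max(t_*-r_0,0)\le T_1$. The earlier part is $O(\lambda^2N\delta z)$, by integration by parts and Lemma 3. The later part equals
$$e^{-t_*}\Big[K(t_*-u_0)Q(u_0)-\int_{u_0}^tK'(t_*-u)Q(u)\,du\Big].$$
By (P3), all contributions have the sign of $Q$, except possibly those with $t_*-u\le z^2$. There $|Q|\le C\lambda^2N\delta_+^2$. The wrong-signed part is therefore $O(\lambda^2N\delta_+^2z)=o(N\delta z)$, which proves (15).

Next apply (6) to $\psi(y,t_*-u)$, and subtract $N$ times the expected identity for an isolated neuron. This gives
$$\sum_{t_k\le t}\Psi(b_k,r_k)-R\int_0^t\Psi(0,t_*-u)\,du
=N\!\int\psi(y,t_*-t)\phi_0(y)\,dy-\sum_i\psi(x_i(t),t_*-t)+o(N\delta_-^2).\tag{16}$$
Indeed, by (14) and Lemma 1, $\sum_i(\partial_y\psi)^2\le C\lambda N\delta_+^2/r$, so $\langle M\rangle_t\le C\lambda^2N\delta_+^2$. The initial terms are bounded and have variance $O(\lambda z^2)$. Both fluctuations are thus $O(\lambda^2\sqrt N\delta_+)=o(N\delta_-^2)$. A union bound over the grid justifies the random choice of $t_*$.

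*Step 4: case (i).* Take $a=0$, $z=\delta_-/2$ and $\gamma>0$. All $x_i(t)$ are at most $-2z$, so the last sum in (16) is negligible. The right side is then at least $c_0Nz^2$, with $c_0>0$ independent of $r_0$.

The left side equals
$$\sum_{t_k\le t}[\Psi(b_k,r_k)-\Psi(0,r_k)]+\int_0^t\Psi(0,t_*-u)\,dD(u).$$
The integral is at most $o(Nz^2)$ by (15). Spikes with $r_k>r_0$ have $|b_k|\le\delta$, and contribute $O(N\delta z)=o(Nz^2)$. For the others, Lemma 3 and integration by parts against $D(u)-D(t)$ give
$$\sum_{r_k\le r_0}(r_k+z^2)^{-1/2}\le2R\sqrt{r_0}+C\lambda^3N\delta_+^2/z=2R\sqrt{r_0}+o(N).$$
By (P2), the left side of (16) is at most $(2C_0\nu_0\sqrt{r_0}+o(1))Nz^2$. This is a contradiction once $r_0$ is fixed small enough.

*Step 5: case (ii).* Take $a=\delta_+$, $z=\delta_++\delta_-$ and $\gamma<0$. Now $\psi\ge0$, so the right side of (16) is at most $CN\delta_-^2=o(N\tau)$. The left side equals
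$$\sum_{t_k\le t}[\Psi(b_k,r_k)-\Psi(-\delta_-,r_k)]+\int_0^t\Psi(-\delta_-,t_*-u)\,dD(u)+R\int_0^t[\Psi(-\delta_-,t_*-u)-\Psi(0,t_*-u)]\,du.$$
By (15) and (14), each integral term is at least $-C\lambda N\delta_-\delta_+=-o(N\tau)$. So is the part of the sum with $r_k>r_0$. All other summands are nonnegative by (P1).

By (M), the neuron firing at $t$ stayed at or above $\delta_+/4$ during $[t-\tau,t)$. Every spike in $(t-\tau,t]$ therefore has $b_k\ge\delta_+/4=\lambda\sqrt\tau$. For these spikes, $\Psi(b_k,r_k)=1-o(1)$ and $\Psi(-\delta_-,r_k)=\frac12+o(1)$. There are at least $R\tau/2$ of them, because $Q(t-\tau)\ge0$. The left side of (16) thus exceeds $R\tau/8$, again a contradiction. ∎

***Closing the feedback loop. —*** We now use the lemmas with $T+1$ in place of $T$. Take $\delta=\lambda^AN^{-1/2}$, $B=4A+5$ and $\kappa=g$, so that $f+JRH=G_\ell$. We show that w.o.p.
$$S=Z+O(\Gamma\lambda^{2A+2})=Z+o(\Gamma\sqrt{N\ell}).\tag{17}$$
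By Lemma 2, it suffices to identify $S$ with the left side of (12). We use $\theta^{-1}=R+\frac12+O(1/N)$ and the following consequences of (10):
$$\|f\|_1+\|f'\|_1\le C\Gamma,\qquad \|h\|_1+\|H'\|_1\le C\Gamma\sqrt\ell,\qquad \|h'\|_1+\|H''\|_1\le C\Gamma/\sqrt\ell.$$
In particular,
$$\sum_{k\ge0}f(k\theta)=R\int f+O(\Gamma),\tag{18}$$
which settles the case $J=0$.

*Small jumps, $0<J\le\delta$.* Here $|b|\le2\delta$. Integrate $h$ against
$$d(b^2)=-2b(b+JR)\,dt+J\big(2b(t^-)+J\big)\,d\mathcal N,$$
and use $\int hb\,dt=J\int H\,dD$. This gives
$$\sum_kb_kh(t_k)=JR\int H\,dD-\frac J2\sum_kh(t_k)+\frac1{2J}\int(2h-h')b^2\,dt.$$
Lemma 3 implies
$$b^2/J\le C\lambda^2N\delta^2,\qquad |b(t)^2-b(t_0)^2|/J\le C\lambda^2N\delta^2\sqrt r.$$
Since $|h'|\le C\Gamma\ell r^{-5/2}$ and $|\int h'|=|h(0)|\le C\Gamma$, the term containing $b^2$ is $O(\Gamma\lambda^2N\delta^2)$. For the middle term,
$$J\sum_kh(t_k)=JR\Big[\int H+H(0)\Big]+\int(h-h')b\,dt=\int G_\ell+O(\Gamma),$$
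where we used $JRH=G_\ell-f$ and $G_\ell(0)=0$.

The left side of (12) is therefore $\sum_kG_\ell(t_k)-(R+\frac12)\int G_\ell$, up to the allowed error. By the trapezoidal rule, this differs from $S$ by $O(1/(N\ell))$. That is $O(\Gamma)$, because $g\sqrt\ell\le\lambda^A\sqrt{N\ell}\le N\ell$.

*Large jumps, $J>\delta$.* Put $y_k=b_k/J$, so that $|y_k|\le\epsilon:=\delta/J<1$. Here $D(t)=b(t)/J+\int_0^tb/J=O(1)$. The quantity $e^t(R+b/J)$ is constant between spikes, and at $t_k$ it is multiplied by $1+1/(R+y_k)$. Hence
$$e^{t_k}(R+y_k)=R\prod_{j<k}\Big(1+\frac1{R+y_j}\Big).$$
Taking logarithms,
$$t_k-(k-1)\theta=-\frac{y_k}R-\frac1{R^2}\sum_{j<k}y_j+O(\epsilon/N^2)=O(\epsilon/N).\tag{19}$$
Expand $H$ around each $t_k$ and exchange the two sums:
$$\sum_{k\ge1}\big[H(t_k)-H((k-1)\theta)\big]=-\frac1R\sum_ky_k\Big[H'(t_k)+\frac1R\sum_{j>k}H'(t_j)\Big]+O\Big(\frac{\epsilon\Gamma}{N\sqrt\ell}\Big).$$
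Since $D=O(1)$, the bracket on the right equals $H'(t_k)-H(t_k)+O(\|H''\|_1/N)$. Recall that $H'-H=-h$, and multiply by $JR$:
$$JR\sum_{k\ge1}\big[H(t_k)-H((k-1)\theta)\big]=\sum_kb_kh(t_k)+O(\delta\Gamma/\sqrt\ell).$$
The error is $O(\Gamma)$ however large $J$ is. Together with (11) and (18), this proves (17).

***The Gaussian limit and its variance. —*** By (2) and (11), $\int G_\ell\tilde\nu=\int f\xi$. So $\mathcal V$ is $N$ times the variance of the sum of $f$ over the spikes of one stationary isolated neuron. Put $f_2=\varphi(0,\cdot)^2-\varphi(-\Delta,\cdot)^2$. Applying (6) for that neuron to $\varphi$ and to $\varphi^2$ gives
$$\mathcal V=\operatorname{Var}Z_0+2N\iint(\partial_y\varphi)^2\phi_0\,dy\,dt=R\int f_2-N\Big(\nu_0\int f\Big)^2.\tag{20}$$
In particular $\mathcal V\le C\Gamma^2N\ell$.

Now apply (6) to $\varphi^2$ in the network. The function $\varphi^2/\Gamma$ also obeys (10). We can therefore bound the martingale and the extension error as in Lemma 2, and replace $b_k$ by $0$ using (13). Lemma 3 and integration by parts then replace $d\mathcal N$ by $R\,dt$. W.o.p.,
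$$\sum_i\varphi(x_i(0),0)^2+\langle M\rangle_{t_0}=R\int f_2+O(\Gamma^2\lambda^2N\delta\sqrt\ell).$$
The first sum has variance $O(\Gamma^4N\ell)$. Comparison with (20) gives, in probability,
$$\langle M\rangle_{t_0}=\mathcal V-\operatorname{Var}Z_0+o(\Gamma^2N\ell).\tag{21}$$

Let $p=p_0/(\Gamma\sqrt{N\ell})$ with $p_0$ real and fixed. Stop $M$ when its quadratic variation reaches a large multiple of $\Gamma^2N\ell$, which w.o.p. changes nothing. Given the initial data, $\exp(ipM_{t_0}+p^2\langle M\rangle_{t_0}/2)$ then has mean one. The variable $pZ_0$ is a sum of independent centered terms of size $O((N\ell)^{-1/2})$, with bounded total variance. Lindeberg's theorem and (21) give
$$\mathrm E\,e^{ipZ}-e^{-p^2\mathcal V/2}\to0.$$

It remains to prove (4) and $\mathcal V\ge c\,\Gamma^2N\ell$. We may pass to a subsequence along which $\ell$ and $t_0$ converge and $g\sqrt\ell\to g_*\in[0,\infty]$.

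Suppose first that $\ell\to0$. Since $\varphi(-\Delta,\cdot)=O(\Gamma\ell)$ and $\|f\|_1=O(\Gamma\ell\log(1/\ell))$, Eq. (20) gives $\mathcal V=R\int f^2+o(\Gamma^2N\ell)$. By (8) and (9), $f(t_0+\ell u)/\Gamma$ converges pointwise to the function with Fourier transform
$$\hat G(\omega)\,\frac{1+g_*}{1+\nu_0g_*/\sqrt{-i\omega}},$$
read as a limit if $g_*=\infty$. By (10), it is dominated by $C/(1+|u|)$. Dominated convergence and Plancherel's identity give (4), and with it the lower bound.

Suppose instead that $\ell$ has a positive limit. By (9), $\varphi/\Gamma$ and its $y$-derivative converge. If $\mathcal V=o(\Gamma^2N)$ along a further subsequence, the middle expression in (20) forces the limit to be independent of $y$. Then $f/\Gamma$, $h/\Gamma$ and $H/\Gamma$ tend to zero. Since $\Gamma$ and $g\Gamma$ are bounded, (11) gives $G=0$, a contradiction.

With (17), this proves Theorem 1. ∎

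***Breakdown at the scale of single spikes. —*** By Lemmas 3 and 4, the interval $[1,2]$ w.o.p. contains $R+o(N)$ spikes. It also contains $\lfloor4R\rfloor$ disjoint windows of length $1/(4R)$. One of these is therefore empty with probability at least $3/4-o(1)$, which proves Theorem 2(a).

If $J\sqrt N\ge\lambda^B$, then $\epsilon\to0$ in (19), so $t_k=(k-1)\theta+o(\theta)$ uniformly for $t_k\le T$. At $\omega=2\pi/\theta$, each of the $RT+O(1)$ terms $e^{-i\omega t_k}$ is then $1+o(1)$. On the other hand, $i\omega\in\Sigma$, so (8) gives $P_\nu(\omega)\le C/N$. This proves Theorem 2(b). ∎

***Conclusions. —*** For network (1), the noise of isolated neurons describes smoothed spike counts at every inhibitory efficacy. A single formula covers Poisson-like firing, random-matrix fluctuations and a pooled train that is almost a perfect lattice. Its limit is set by time resolution, which can be pushed to a polylogarithmic number of spikes per window.

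The feedback formula (3) is not new. Closely related approximations were used to describe noise shaping [9,10], delayed feedback [11] and decorrelation [12], and a mean-field theory of strong balance is given in [13]. The closest rigorous results we know are central limit theorems at $J\sim1/N$, on fixed time scales, for neurons with escape rates [14,15], and mean-field limits for integrate-and-fire neurons [16,17]. Theorem 1 treats a hard threshold and is uniform in both coupling and time scale.

As $J\to\infty$, the moving threshold removes the highest particle at regular times. This recalls the particle systems of [18], whose relatives have been studied with Langevin equations in [19,20]. Our order of argument, confinement first and a mesoscopic limit theorem second, is borrowed from random-matrix theory [7].

We have not treated delays, dilute connectivity or unbounded times, nor the conjecture of [1] about dynamics far from equilibrium. Equation (5) concerns Gaussian fluctuations over many spikes. It does not assert that individual spike gaps follow random-matrix statistics, and their law at $J\sim N^{-1/2}$ is left open.

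---

**References**

[1] G. V. Vinci, R. Benzi and M. Mattia, *Self-consistent stochastic dynamics for finite-size networks of spiking neurons*, arXiv:2112.14867.

[2] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[3] M. Mattia and P. Del Giudice, Phys. Rev. E **66**, 051917 (2002).

[4] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[5] M. Boerlin, C. K. Machens and S. Denève, PLoS Comput. Biol. **9**, e1003258 (2013).

[6] B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. **86**, 2934 (2001).

[7] F. Bekerman and A. Lodhia, arXiv:1605.05206.

[8] G. Lambert, arXiv:1902.06611.

[9] D. J. Mar, C. C. Chow, W. Gerstner, R. W. Adams and J. J. Collins, Proc. Natl. Acad. Sci. USA **96**, 10450 (1999).

[10] M. Spiridon and W. Gerstner, Network: Comput. Neural Syst. **10**, 257 (1999).

[11] B. Lindner, B. Doiron and A. Longtin, Phys. Rev. E **72**, 061919 (2005).

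[12] T. Tetzlaff, M. Helias, G. T. Einevoll and M. Diesmann, arXiv:1204.4393.

[13] J. Kadmon, J. Timcheck and S. Ganguli, arXiv:2006.14178.

[14] J. Chevallier, *Fluctuations for mean-field interacting age-dependent Hawkes processes*, Electron. J. Probab. **22** (2017).

[15] E. Löcherbach, arXiv:2201.09255.

[16] F. Delarue, J. Inglis, S. Rubenthaler and E. Tanré, Stoch. Process. Appl. **125**, 2451 (2015).

[17] B. Hambly, A. Petronilia, C. Reisinger and A. Søjmark, arXiv:2607.11685.

[18] G. Carinci, A. De Masi, C. Giardinà and E. Presutti, *Free Boundary Problems in PDEs and Particle Systems* (Springer, 2016).

[19] M. Siboni, P. Sasorov and B. Meerson, arXiv:2106.11619.

[20] O. Vilk, M. Assaf and B. Meerson, arXiv:2205.10273.
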